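# Anomalous Error Rates of Constant Gain Adaptive Filters with Semidefinite Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the steady-state error, as $\varepsilon\to0$, of the projection algorithm $X_{n+1}=\Pi_H[X_n-\varepsilon Y_n(Y_n'X_n-\psi_n)]$. The data are bounded, stationary and ergodic, with $EY_nY_n'>0$. The compact convex set $H$ is given near the optimum $\theta$ by nondegenerate semidefinite constraints. The partial sums of the gradient noise are either bounded ($h=0$), or obey moment bounds and an invariance principle at scale $n^h$, $0<h<1$, with an asymptotic independence condition if $h\le1/2$.

The expected error scale $\varepsilon^{1-h}$ applies if $h>1/2$, or if each multiplier matrix is either zero or of full rank. In the remaining cases the noise creates a barrier force, which we compute. For $h=1/2$ it enters the limit equation as a singular drift. For $h<1/2$, the ratio $(X_n-\theta)/\varepsilon^{(2-2h)/(3-2h)}$ converges to a constant, which is nonzero exactly when the force is nonzero. With cyclic or reshuffled data the error is then of order $\varepsilon^{2/3}$ rather than $\varepsilon$. Other convex sets give every exponent in $(1/2,1)$.

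## 1. Introduction.

Our subject is the size of the steady-state error of the algorithm

$$X_{n+1}=\Pi_H[X_n-\varepsilon Y_n(Y_n'X_n-\psi_n)],\qquad X_n\in R^r, \tag{1.1}$$

where $\Pi_H$ is the nearest point projection onto a compact convex set $H$.

Kushner and Shwartz [1] proved that, for a box, the iterates settle at the Kuhn–Tucker point $\theta$. For the algorithm without projection, they also showed that a limit theorem for the noise passes to the normalized errors. This suggests a general rule: if sums of $n$ noise terms have size $n^h$, then the error has size $\varepsilon^{1-h}$. The rule gives $\sqrt\varepsilon$ for mixing data, and $\varepsilon$ for repeated passes through a finite data set.

We decide when the rule holds for nondegenerate semidefinite constraints, under the noise conditions of Section 2. This class includes boxes, smooth inequalities with independent gradients, and the cone of positive semidefinite matrices. Strict complementarity is not assumed. The rule fails exactly when $h<1/2$, some multiplier matrix is singular but not zero, and an explicit second moment of the noise is nonzero. The error is then asymptotically deterministic, and has the larger order

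$$\varepsilon^{(2-2h)/(3-2h)}. \tag{1.2}$$

Here is a heuristic explanation. On the cone $x_1x_3\ge x_2^2$, let the mean gradient press $x_3$ downward. At $x_1=s$ the iterate lies in a trough with curvature of order $1/s$. Thus $x_2$ relaxes in $\ell=s/\varepsilon$ steps and has size $\varepsilon\ell^h$. The inward normal has first component $(x_2/x_1)^2\approx\ell^{2h-2}$, which never changes sign. Equating this to the restoring force $s$ gives (1.2).

Section 2 contains the assumptions and three lemmas. The mean reaction of the boundary is computed in Section 3. Section 4 treats bounded time intervals, and Section 5 contains the main result, Theorem 3. Explicit cases and other convex sets appear in Section 6.

## 2. Background and Definitions.

The conditions on the data, the noise and the constraint given below are in force through Section 5. Positive constants $C,c$ do not depend on $\varepsilon$. An index $t/\varepsilon$ is rounded down, and $\Delta x_n=x_{n+1}-x_n$. A prime denotes a transpose, and a star the adjoint of a linear map.

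**The data.** The sequence $\{Y_n,\psi_n\}_{n\in\mathbb Z}$ is bounded, stationary and ergodic, and $R=EY_nY_n'>0$. We allow $Y_n$ to be a matrix and $\psi_n$ a vector. Let $\theta$ minimize $E|Y_n'x-\psi_n|^2$ on $H$. After a translation, $\theta=0$. Put

$$J_n=Y_nY_n',\qquad\lambda=-EY_n\psi_n,\qquad\xi_n=Y_n\psi_n+\lambda .$$

Then (1.1) becomes

$$\Delta X_n=-\varepsilon(J_nX_n+\lambda-\xi_n)+z_n, \tag{2.1}$$

where $z_n$ is an inward normal to $H$ at $X_{n+1}$ and $|z_n|\le C\varepsilon$. The vector $\lambda$ is an inward normal at $0$.

**The noise.** Define $S_n$, $n\in\mathbb Z$, by $S_0=0$ and $\Delta S_n=\xi_n$. Fix $h\in[0,1)$.

If $h=0$, we assume $|S_n|\le C$. Then $\xi_n=\Delta\chi_n$, where $\chi_n=S_n-\limsup_{m\to\infty}S_m$ (componentwise) is bounded, stationary and ergodic. This covers cyclic and independently reshuffled passes through a finite data set, with a uniformly chosen phase.

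If $h>0$, we assume the following.

- (2.2i) $E|S_n|^k\le C_k|n|^{hk}$ for every $k$.
- (2.2ii) The process $w_\ell(t)=\ell^{-h}S_{\lfloor\ell t\rfloor}$, $t\in\mathbb R$, converges weakly as $\ell\to\infty$ to a continuous process $w$.
- (2.2iii) If $h\le1/2$, then $w_\ell$ and its analogue formed from $\{\xi_{m+n}\}_n$ are asymptotically independent whenever $\ell\to\infty$ and $m/\ell\to\infty$.

The process $w$ is $h$-self-similar with stationary increments, and need not be Gaussian. Examples are geometrically mixing data ($h=1/2$), fractional differences of bounded i.i.d. variables ($h<1/2$, see [12]), and bounded Lipschitz functions of Hermite rank one of fractional Gaussian noise ($h>1/2$, see [13]).

**The constraint.** We assume that $H=\{x:G(x)\succeq0\}$ near $0$. Here $G$ is a $C^2$ map into the space of symmetric block diagonal matrices with given block sizes, $G(0)=0$, and $G_1=DG(0)$ is onto that space. Nondegenerate semidefinite constraints take this form after passing to Schur complements [9].

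The inward normals at a point $x\in H$ near $0$ are the vectors

$$z=DG(x)^*Z,\qquad Z\succeq0,\quad G(x)Z=0, \tag{2.3}$$

and $|Z|\le C|z|$; see [9]. In particular $\lambda=G_1^*Z_*$ for a unique multiplier $Z_*$.

Split each block into the kernel (indices $\beta$) and the range (indices $\gamma$) of $Z_*$, and write

$$Z_*=\begin{pmatrix}0&0\\0&\Lambda\end{pmatrix},\quad\Lambda\succ0,\qquad G_1x=\begin{pmatrix}A(x)&M(x)\\M(x)'&L(x)\end{pmatrix}.$$

All these matrices respect the block structure. A block is *mixed* if it has indices of both kinds. There are no mixed blocks for scalar constraints, or under strict complementarity.

Let
$$V=\ker M\cap\ker L,\qquad V_1=\ker L\cap V^\perp,\qquad V_2=(\ker L)^\perp .$$
Denote the orthogonal projections onto these spaces by $P,P_1,P_2$, and put $Q=I-P$. The maps $M$ on $V_1$ and $L$ on $V_2$ are bijections onto the corresponding matrix spaces. Also $\lambda=L^*\Lambda\in V_2$, and $V_1\ne\{0\}$ exactly when some block is mixed.

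The critical cone and its interior in $V$ are

$$\mathcal C=\{u\in V:A(u)\succeq0\},\qquad D=\{u\in V:A(u)\succ0\}.$$

Define the curvature operator $R_G$ on $V$ by $\langle v,R_Gu\rangle=-\operatorname{tr}\big(Z_*D^2G(0)(u,v)\big)$.

**A recursion in a cone.** Let $K=\{q\in V_2:L(q)\succeq0\}$. For $q_0\in K$ and $\rho_n\in V_2$, consider

$$q_{n+1}=\Pi_K(q_n+P_2\xi_n-\lambda+\rho_n). \tag{2.4}$$

Equivalently, $\Delta q_n=P_2\xi_n-\lambda+\rho_n+L^*\zeta_n$, with $q_{n+1}\in K$, $\zeta_n\succeq0$ and $L(q_{n+1})\zeta_n=0$.

**Lemma 1.** *(a) There is $\eta_0>0$ such that $|q_n|\le|q_0|+Cb$ for as long as $|\rho_i|\le\eta_0$ and $|S_{i+b}-S_i|\le\eta_0b$. Here $b\ge1$ is any integer.*

*(b) Let $h=0$. With $\rho=0$, (2.4) has a unique bounded solution $(q_n^\circ,\zeta_n^\circ)$ on $\mathbb Z$. It is stationary and ergodic jointly with the data, and $E\zeta_n^\circ=\Lambda$. Solutions with bounded $q_0$ satisfy $|q_n-q_n^\circ|+|\zeta_n-\zeta_n^\circ|\to0$ uniformly as $n\to\infty$ and $\sup_i|\rho_i|\to0$.*

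**Proof.** (a) Choose $\eta_0\le1$ with $\langle\lambda,q\rangle\ge4\eta_0|q|$ on $K$. Since $|\Delta q_n|\le C$,
$$|q_{n+b}|^2\le|q_n|^2-4\eta_0b|q_n|+Cb^2 .$$
Thus $|q_{n+b}|\le|q_n|$ whenever $|q_n|$ exceeds a constant multiple of $b$. This gives (a).

(b) Part (a) applies with a fixed $b$, so solutions are bounded. Let $q,\tilde q$ be two bounded solutions on $[0,n]$ with $\rho=0$, and put $d=q-\tilde q$. Projections are firmly nonexpansive, so
$$|d_{i+1}|^2+|\Delta d_i|^2\le|d_i|^2,\qquad\Delta d_i=L^*(\zeta_i-\tilde\zeta_i).$$
A sum of $j$ consecutive $\zeta_i$ equals $j\Lambda+O(1)$. Fix $j$ so that all such sums are $\succeq I$.

For large $n$, some segment $[m,m+j)$ of $[0,n]$ has $|\Delta d_i|\le Cn^{-1/2}$ throughout. On it, complementarity gives
$$L(d_{i+1})\zeta_i=L(\tilde q_{i+1})(\tilde\zeta_i-\zeta_i)=O(n^{-1/2}).$$
Summing over the segment yields $L(d_m)\sum\zeta_i=O(n^{-1/2})$. Hence $|d_n|\le|d_m|\le Cn^{-1/2}$.

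This proves uniqueness. It also shows that the solutions started from $0$ at time $-m$ converge as $m\to\infty$. Their limit $q^\circ$ is a shift covariant function of the data, and taking expectations in the recursion gives $E\zeta_n^\circ=\Lambda$.

Finally, compare a perturbed solution with the unperturbed one that agrees with it at time $n-i$. This gives $|q_n-q_n^\circ|\le i\sup|\rho|+Ci^{-1/2}$ for $1\le i\le n$. The assertion for $\zeta_n$ follows from the recursion. Q.E.D.

**The barrier force.** For $a\in D$, put
$$B(a,\zeta)y=2P_1M^*\big(A(a)^{-1}M(y)\zeta\big).$$
The restriction $B(a)$ of $B(a,\Lambda)$ to $V_1$ is symmetric and positive definite. For $h>0$, define

$$\nu=\int_{-\infty}^0e^{tB(a)}P_1\,dw(t),\qquad N(a)=E\,M(\nu)\Lambda M(\nu)', \tag{2.5}$$

where the integral is taken by parts. For $h=0$, define

$$m_n=M(P_1\chi_{n+1}-\bar p+q_{n+1}^\circ),\qquad N(a)=N=E\,m_n\zeta_n^\circ m_n', \tag{2.6}$$

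where $\bar p\in V_1$ is the unique constant for which $Em_n\zeta_n^\circ=0$. In both cases the barrier force is

$$F(a)=PA^*\big(A(a)^{-1}N(a)A(a)^{-1}\big). \tag{2.7}$$

It is continuous on $D$.

**The limit equation.** The scale $s$, the field $\Phi$ and the driving process $\omega$ are as follows.

| Case | Condition | $s$ | $\Phi(a)$ | $\omega$ |
|---|---|---|---|---|
| I | $h>1/2$, or $h>0$ and no mixed block | $\varepsilon^{1-h}$ | $-R_Ga$ | $Pw$ |
| II | $h=1/2$ and a mixed block | $\varepsilon^{1/2}$ | $-R_Ga+F(a)$ | $Pw$ |
| III | $h<1/2$ and a mixed block | $\varepsilon^{(2-2h)/(3-2h)}$ | $-R_Ga+F(a)$ | $0$ |
| IV | $h=0$ and no mixed block | any $s\le\varepsilon^{2/3}$ with $s/\varepsilon\to\infty$ | $-R_Ga$ | $0$ |

A continuous $\mathcal C$-valued path $u$ solves the limit equation if there is a continuous $V$-valued path $k$ of locally bounded variation with

$$du=-PRu\,dt+d\omega+dk,\qquad\int_{t_1}^{t_2}\langle u-a,\,dk-\Phi(a)\,dt\rangle\le0 \tag{2.8}$$

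for all $a\in D$ and $t_1<t_2$. This is the variational form of a Skorohod problem, as in Cépa [10]. It expresses normal reflection at the boundary of $\mathcal C$. Taking $a$ near $u(t)$ shows that $dk=\Phi(u)\,dt$ while $u\in D$.

Theorem 1 will show that $\Phi$ is *dissipative*: $\langle a-\tilde a,\Phi(a)-\Phi(\tilde a)\rangle\le0$. The next proof is a version of Minty's argument.

**Lemma 2.** *If $\Phi$ is dissipative, two solutions of (2.8) with the same $\omega$ satisfy $|u(t)-\tilde u(t)|\le e^{-c(t-t_0)}|u(t_0)-\tilde u(t_0)|$ for $t\ge t_0$.*

**Proof.** Let $\tau,\kappa,\tilde\kappa$ be the densities of $dt,dk,d\tilde k$ with respect to $dt+|dk|+|d\tilde k|$. Almost everywhere for this measure, $\langle u-a,\kappa-\tau\Phi(a)\rangle\le0$ for all $a\in D$, and likewise for $\tilde u$.

Fix $a_0\in D$. Put $m=(u+\tilde u)/2$ and $a=m+\eta(a_0-m)$, where $0<\eta<1$. Adding the two inequalities and using dissipativity, we get
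$$\langle u-a,\kappa\rangle+\langle\tilde u-a,\tilde\kappa\rangle\le2\tau\eta\langle m-a_0,\Phi(a)\rangle\le2\tau\eta\langle m-a_0,\Phi(a_0)\rangle .$$
As $\eta\to0$ this gives $\langle u-\tilde u,dk-d\tilde k\rangle\le0$. The claim follows since $R>0$. Q.E.D.

**An averaging estimate.**

**Lemma 3.** *Let $\Delta r_n=-\ell^{-1}(B_nr_n-g_n)$, where $|B_n|\le C$ and $\ell\to\infty$. Let $j=o(\ell)$. Suppose that the averages of $B_n$ over the segments $[ij,ij+j)$ tend uniformly to a symmetric positive definite $B$. If $\bar g_i$ are the corresponding averages of $g_n$, then for large $\ell$*
$$|r_n|\le Ce^{-cn/\ell}|r_0|+\frac{Cj}{\ell}\sum_{ij+j\le n}e^{-c(n-ij)/\ell}|\bar g_i|+\frac{Cj}{\ell}\max_{m<n}|g_m| .$$

**Proof.** Over one segment,
$$r_{ij+j}=\Big(I-\frac j\ell(B+o(1))\Big)r_{ij}+\frac j\ell\bar g_i+O\Big(\frac{j^2}{\ell^2}\max|g_m|\Big).$$
The matrix has norm at most $1-cj/\ell$. Iterate, and bound the last incomplete segment directly. Q.E.D.

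## 3. The Mean Reaction of the Boundary.

We hold the $V$-component of the iterate at $sa$ and measure the force which the boundary exerts on it. Freezing the slow variable is the device of the averaging principle [14].

**Theorem 1.** *Fix $a\in D$ and $T<\infty$. There are events $\Omega_\varepsilon$, with complements of probability $O(\varepsilon)$, on which the following holds for $n\le T/\varepsilon$. There are points $\bar x_n=sa+y_n\in H$, with $y_n\in V^\perp$ and $|y_n|=o(s)$ uniformly, and inward normals $\bar z_n$ to $H$ at $\bar x_{n+1}$, such that*

$$\Delta\bar x_n=\varepsilon(Q\xi_n-\lambda)+Q\bar z_n. \tag{3.1}$$

*The sums $\bar k_n=s^{-1}\sum_{i<n}P\bar z_i$ satisfy*

$$\bar k_{t/\varepsilon}\to t\,\Phi(a)\quad\text{in probability, uniformly on }[0,T]. \tag{3.2}$$

*Moreover $|\Delta\bar k_n|\le\Delta v_n$, where $v_0=0$, $Ev_{T/\varepsilon}\le C$, and $v_{t/\varepsilon}\to Ct$ in probability. The field $\Phi$ is dissipative.*

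**Proof.** Put
$$\ell=s/\varepsilon,\qquad\sigma=\varepsilon\ell^h,\qquad\vartheta=\sigma/s=\ell^{h-1}.$$
We have $s=\vartheta^{1/h}$ in Case I, $s=\vartheta^2$ in Cases II and III, and $s\le\vartheta^2$ in Case IV.

Let $\iota>0$. Write $o_*$ for any quantity which is uniformly $O(\ell^{C\iota-c})$, with $c,C$ depending only on $h$. Only finitely many such bounds occur, so we can fix $\iota$ small enough that all of them tend to zero. Both $\vartheta$ and $s/\vartheta$ are $o_*$.

For $h=0$, let $\Omega_\varepsilon$ be the whole space. For $h>0$, let it be the event that
$$|S_n-S_m|\le\ell^\iota(n-m)^h\quad\text{for }0\le m<n\le T/\varepsilon .$$
In this case $\ell$ is a positive power of $1/\varepsilon$. The probability bound follows from (2.2i) and Markov's inequality. We work on $\Omega_\varepsilon$.

*The frozen recursion.* Choose $y_0\in V_2$ with $L(y_0)=C_0s^2I$. For large $C_0$, a Schur complement shows that $sa+y_0\in H$. Let $y_{n+1}$ be the projection of $y_n+\varepsilon(Q\xi_n-\lambda)$ onto $\{y\in V^\perp:sa+y\in H\}$. Then $|\Delta y_n|\le C\varepsilon$.

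Stop at the first $n$ with $|y_n|>\sigma\ell^{2\iota}$. Up to and including that time, $|y_n|\le C\sigma\ell^{2\iota}=s\,o_*$. We will show that the recursion is not stopped before $T/\varepsilon$.

In this range $G_{\beta\beta}(sa+y)=s(A(a)+o(1))\succ0$. The constraint is therefore $\mathcal S(y)\succeq0$, where $\mathcal S=G_{\gamma\gamma}-G_{\gamma\beta}G_{\beta\beta}^{-1}G_{\beta\gamma}$. Taylor's formula gives

$$\mathcal S(y)=L(y)+O(s^2+|y|^2/s),\qquad D\mathcal S(y)=L+O(s+|y|/s). \tag{3.3}$$

Since $D\mathcal S$ is onto, the projection has a multiplier $\varepsilon\zeta_n$, with $\zeta_n\succeq0$, $|\zeta_n|\le C$ and $\mathcal S(y_{n+1})\zeta_n=0$. Let $\Theta_n=G_{\beta\beta}^{-1}G_{\beta\gamma}$, evaluated at $\bar x_{n+1}$, and set

$$Z_n=\begin{pmatrix}\Theta_n\zeta_n\Theta_n'&-\Theta_n\zeta_n\\-\zeta_n\Theta_n'&\zeta_n\end{pmatrix},\qquad\bar z_n=\varepsilon DG(\bar x_{n+1})^*Z_n. \tag{3.4}$$

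Then $Q\bar z_n=\varepsilon D\mathcal S(y_{n+1})^*\zeta_n$, which gives (3.1). Also $Z_n\succeq0$ and $G(\bar x_{n+1})Z_n=0$, so $\bar z_n$ is an inward normal by (2.3). A further expansion gives

$$\Theta_n=s^{-1}A(a)^{-1}M(y_{n+1})+O\big(s+|y_{n+1}|^2/s^2\big)=\vartheta\big[A(a)^{-1}M(y_{n+1}/\sigma)+o_*\big]. \tag{3.5}$$

*The component in $V_2$.* Define $q_n\in K$ by $\varepsilon L(q_n)=\mathcal S(y_n)$. By (3.1) and (3.3)–(3.5),
$$P_2y_n=\varepsilon q_n+\sigma o_*,\qquad q_0=\ell^ho_*,\qquad\Delta q_n=P_2\xi_n-\lambda+L^*\zeta_n+\rho_n,$$
where $\rho_n=o_*$. Thus $q_n$ solves (2.4).

If $h>0$, Lemma 1(a) with $b=\lceil\ell^{h/2}\rceil$ gives $q_n=\ell^ho_*$, and so $P_2y_n=\sigma o_*$. If $h=0$, it gives $|q_n|\le C$.

Put $j=\lceil\ell^{(1+h)/2}\rceil$. Summing the equation for $\Delta q_n$ shows, in both cases, that

$$\frac1j\sum_{n=m}^{m+j-1}\zeta_n=\Lambda+o_*. \tag{3.6}$$

*The component in $V_1$.* Put $p_n=P_1y_n$, $B_n=B(a,\zeta_n)$ and $B=B(a)$. Since $P_1L^*=0$, equations (3.4) and (3.5) give

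$$\Delta p_n=\varepsilon P_1\xi_n-\ell^{-1}(B_ny_{n+1}+\sigma o_*). \tag{3.7}$$

By (3.6), the restrictions of $B_n$ to $V_1$ satisfy the hypothesis of Lemma 3.

First let $h>0$. Define $\nu_0=0$ and $\nu_{n+1}=(I-B/\ell)\nu_n+\ell^{-h}P_1\xi_n$. Summation by parts gives

$$\nu_n=\sum_{i=1}^{n-1}\frac B\ell\Big(I-\frac B\ell\Big)^{i-1}P_1\frac{S_n-S_{n-i}}{\ell^h}+\Big(I-\frac B\ell\Big)^{n-1}P_1\frac{S_n}{\ell^h}. \tag{3.8}$$

Hence each moment of $\nu_n$ is bounded uniformly in $n$ and $\varepsilon$. On $\Omega_\varepsilon$ we have $|\nu_n|\le C\ell^\iota$, and the oscillation of $\nu_n$ over $j$ steps is at most $C\ell^\iota(j/\ell)^h=o_*$.

The difference $r_n=p_n-\sigma\nu_n$ obeys the recursion of Lemma 3, with $r_0=0$ and
$$g_n=\sigma[(B-B_n)\nu_n+o_*].$$
By (3.6) and the oscillation bound, $\bar g_i=\sigma o_*$. Therefore

$$y_n=\sigma(\nu_n+o_*). \tag{3.9}$$

In particular $|y_n|\le C\sigma\ell^\iota$, and the recursion is not stopped.

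Now let $h=0$, so that $\sigma=\varepsilon$. Put $r_n=p_n-\varepsilon(P_1\chi_n-\bar p)$. By (3.7), $\Delta r_n=\varepsilon o_*$, and Lemma 3 applies with
$$g_n=-\varepsilon\big[B_n(P_1\chi_{n+1}-\bar p+q_{n+1})+o_*\big]=O(\varepsilon).$$
Thus $r_n$ and $y_n$ are $O(\varepsilon)$, and again the recursion is not stopped.

By Lemma 1(b), uniformly for $n\ge j$,
$$g_n=-2\varepsilon P_1M^*\big(A(a)^{-1}m_n\zeta_n^\circ\big)+o(\varepsilon).$$
The sequence $m_n\zeta_n^\circ$ is bounded, stationary and ergodic, with mean zero. Lemma 3 and the mean ergodic theorem give $E|r_n|\le C\varepsilon e^{-cn/\ell}+o(\varepsilon)$. Hence, uniformly for $j\le n<T/\varepsilon$,

$$E|M(y_{n+1}/\varepsilon)-m_n|\le Ce^{-cn/\ell}+o(1). \tag{3.10}$$

*The reaction in $V$.* We have $PM^*=PL^*=0$ and $DG(\bar x_{n+1})=G_1+sD^2G(0)(a,\cdot)+o(s)$. Therefore

$$\Delta\bar k_n=\frac\varepsilon sPA^*(\Theta_n\zeta_n\Theta_n')+\varepsilon P\,D^2G(0)(a,\cdot)^*\begin{pmatrix}0&0\\0&\zeta_n\end{pmatrix}+o(\varepsilon). \tag{3.11}$$

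By (3.6), the second term sums over $n<t/\varepsilon$ to $-tR_Ga+o(1)$.

The first term is zero if no block is mixed. It is $\varepsilon o_*$ if $h>1/2$, because then $\vartheta^2/s=\vartheta^{2-1/h}$. In Cases II and III it equals
$$\varepsilon PA^*\Big(A(a)^{-1}M(y_{n+1}/\sigma)\,\zeta_n\,M(y_{n+1}/\sigma)'A(a)^{-1}\Big)+\varepsilon o_* .$$

For $h=0$, its sum tends to $tF(a)$ by (3.10), Lemma 1(b) and the ergodic theorem. The transient in (3.10) contributes $O(\varepsilon\ell)=o(1)$.

For $0<h\le1/2$, use (3.9) to replace $y_{n+1}/\sigma$ by $\nu_n$. Then use (3.6) and the oscillation bound to replace $\zeta_n$ by $\Lambda$ in the sum. It remains to prove that

$$\varepsilon\sum_{n<t/\varepsilon}\nu_n\nu_n'\to t\,E\nu\nu'\quad\text{in mean square.} \tag{3.12}$$

By (2.2i), the terms of (3.8) with $i>C_1\ell$ contribute little in mean square when $C_1$ is large. Thus (2.2ii) gives $\nu_n\Rightarrow\nu$ whenever $n/\ell\to\infty$. By (2.2iii), $\nu_n$ and $\nu_m$ are asymptotically independent if also $(m-n)/\ell\to\infty$.

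Since $\varepsilon\ell\to0$, all but a vanishing fraction of the pairs $n<m<t/\varepsilon$ have both $n$ and $m-n$ at least $\sqrt{\ell/\varepsilon}$, which is much larger than $\ell$. The moment bounds now give (3.12).

Take $\Delta v_n=C\varepsilon(1+|\nu_n|^2)$ in this last case, and $\Delta v_n=C\varepsilon$ otherwise. These choices have the stated properties. They also make the convergence in (3.2) uniform.

*Dissipativity.* Run the construction at $a$ and at $\tilde a$. Inward normals $z,\tilde z$ at points $x,\tilde x$ of a convex set satisfy

$$\langle x-\tilde x,z-\tilde z\rangle\le0. \tag{3.13}$$

The noise cancels in the difference of the two equations (3.1), so
$$\langle a-\tilde a,\Delta\bar k_n^{a}-\Delta\bar k_n^{\tilde a}\rangle\le-\tfrac12s^{-2}\Delta|y_n^a-y_n^{\tilde a}|^2 .$$
Sum over $n$ and apply (3.2). Q.E.D.

## 4. Weak Convergence of the Normalized Errors.

Put $U_n=X_n/s$ and $W_n=(\varepsilon/s)PS_n$. Then $W_{\cdot/\varepsilon}\Rightarrow\omega$ in all four cases.

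**Theorem 2.** *Let $X_0=0$. Then $E\max_{n\le T/\varepsilon}|U_n|\le C_T$, and $U_{\cdot/\varepsilon}$ converges weakly to the unique solution of (2.8) with $u(0)=0$.*

**Remark.** The force $F$ can be unbounded near the boundary of $\mathcal C$, and the iterates can approach that boundary. We avoid any expansion there by comparing the algorithm with the frozen recursions, which stay away from it.

**Proof.** Let $k_n=s^{-1}\sum_{i<n}Pz_i$. By (2.1),

$$P\Delta U_n=-\varepsilon PJ_nU_n+\Delta W_n+\Delta k_n,\qquad|\Delta U_n|\le C/\ell. \tag{4.1}$$

Write $U^\#$ and $W^\#$ for the maxima of $|U_n|$ and $|W_n|$ over $n\le T/\varepsilon$. We have $EW^\#\le C$. This is immediate for $h=0$. For $h>0$ it follows from (2.2i) with $hk>1$ and the maximal inequality [11, Theorem 12.2].

*The variation of $k$.* Choose $e\in V$ with $A(e)=I$. If $X_{n+1}$ is near $0$, then (2.3) gives
$$\Delta k_n=(\varepsilon/s)PA^*Z_{\beta\beta}+O(\varepsilon|U_{n+1}|),\qquad Z_{\beta\beta}\succeq0 .$$
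Since $\langle e,PA^*Z_{\beta\beta}\rangle=\operatorname{tr}Z_{\beta\beta}$, it follows that
$$|\Delta k_n|\le C\langle e,\Delta k_n\rangle+C_1\varepsilon|U_{n+1}| .$$
For large $C_1$ this also holds when $X_{n+1}$ is away from $0$, because $|z_n|\le C\varepsilon$. Summing and using (4.1), we obtain

$$\sum_{i=m}^{n-1}|\Delta k_i|\le C\Big[(1+\varepsilon(n-m))\max_{m\le i\le n}|U_i|+|W_n-W_m|\Big]. \tag{4.2}$$

*An energy inequality.* Fix $a\in D$ and take the frozen recursion of Theorem 1. On $\Omega_\varepsilon$, put $d_n=(X_n-\bar x_n)/s=U_n-a+o(1)$. The noise in $V^\perp$ cancels, and

$$\Delta d_n=\Delta W_n-\varepsilon J_nU_n+(z_n-\bar z_n)/s+\Delta\bar k_n. \tag{4.3}$$

Fix $m$ and set $\hat d_n=d_n-(W_n-W_m)$. By (3.13),
$$\tfrac12\Delta|\hat d_n|^2\le\langle\hat d_{n+1},\Delta\hat d_n\rangle\le-\varepsilon\langle\hat d_{n+1},J_nU_n\rangle+\langle d_{n+1},\Delta\bar k_n\rangle-\langle W_{n+1}-W_m,\Delta k_n\rangle .$$
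Because $J_n\succeq0$, the first term on the right is at most $C\varepsilon(1+|W_{n+1}-W_m|)|U_n|$. With (4.2), this gives

$$|\hat d_n|^2\le|d_m|^2+C(1+U^\#+W^\#)\Big[\varepsilon(n-m)+v_n-v_m+\max_{m\le i\le n}|W_i-W_m|\Big]. \tag{4.4}$$

Take $m=0$ and maximize over $n$. The resulting quadratic inequality yields $U^\#\le C(1+W^\#+v_{T/\varepsilon})$ on $\Omega_\varepsilon$. Elsewhere $U^\#\le C/s$, on an event of probability $O(\varepsilon)$. Hence $EU^\#\le C$.

*Tightness.* Since $0\in H$ and $J_n\succeq0$,
$$\Delta|X_n|^2\le-2\varepsilon\langle X_n,\lambda-\xi_n\rangle+C\varepsilon^2 .$$
Therefore

$$0\le\varepsilon\sum_{n<T/\varepsilon}\langle\lambda,U_n\rangle\le\varepsilon\sum_{n<T/\varepsilon}\langle U_n,\xi_n\rangle+C/\ell. \tag{4.5}$$

Cut the last sum into segments of length $b=\lceil\sqrt\ell\,\rceil$. On each, $U_n$ varies by $O(b/\ell)$, while the average of $\xi_n$ is $O(b^{h-1})$ in mean. So the right side of (4.5) tends to zero in probability.

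On an event $\{U^\#\le C_2\}$ we have $G_1U_n\succeq-o(1)I$. Also $\mathcal C=\{u:G_1u\succeq0,\ \langle\lambda,u\rangle=0\}$. By compactness, $U_n$ is near $\mathcal C$ whenever $\langle\lambda,U_n\rangle$ is small.

Given $\eta\in(0,1)$, choose finitely many $a_i\in D$ which form an $\eta$-net for $\mathcal C\cap\{|u|\le C_2+1\}$. Let $\delta>0$. By (4.5), outside an event of vanishing probability, each $n\le T/\varepsilon$ has an index $m\in[n-\delta/\varepsilon,n]$ at which $U_m$ is within $2\eta$ of some $a_i$. For small $n$ one can use $m=0$.

Apply (4.4) with $a=a_i$. It shows that $U$ stays within $3\eta$ of $a_i$ for the $2\delta/\varepsilon$ steps after $m$, up to time $T/\varepsilon$. This holds for all such $m$ at once, except on an event whose probability vanishes as $\varepsilon\to0$ and then $\delta\to0$. Thus $\{U_{\cdot/\varepsilon}\}$ is tight, and its limits are continuous and lie in $\mathcal C$. In particular $\max_n|Qd_n|\to0$ in probability.

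*The limit.* Take a subsequence along which $U$, $W$, $k$ and the total variation of $k$ on $[0,T]$ converge jointly in law. By the ergodic theorem and the continuity of the limit $u$, the sums $\varepsilon\sum J_nU_n$ converge to $\int Ru\,dt$. Thus (4.1) gives the equation in (2.8), and the bound (4.2) passes to the limit.

Split (3.13) into its parts in $V$ and $V^\perp$, and use (4.3) for the second part. This gives
$$\langle PU_{n+1}-a,\Delta k_n-\Delta\bar k_n\rangle\le-\tfrac12\Delta|Qd_n|^2+C\varepsilon|Qd_{n+1}||U_n| .$$
Sum over $t_1/\varepsilon\le n<t_2/\varepsilon$. The right side tends to zero. On the left, the integrand and the integrators converge uniformly, and the integrators have tight total variation. By (3.2), the limit is the inequality in (2.8).

This holds for a countable dense set of $a$, and hence for all $a\in D$ by continuity. By Lemma 2, $u$ is determined by $\omega$. The limit therefore does not depend on the subsequence. Q.E.D.

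## 5. The Steady State as $\varepsilon\to0$.

**Theorem 3.** *Assume the conditions of Section 2 on the data, the noise and the constraint. Let $X_0\in H$ be arbitrary, and let $\varepsilon n_\varepsilon/\log(1/\varepsilon)\to\infty$.*

*(a) In Cases I and II, the process $(X_{n_\varepsilon+t/\varepsilon}-\theta)/\varepsilon^{1-h}$, $t\ge0$, converges weakly to the unique stationary solution of (2.8).*

*(b) In Case III,*
$$\frac{X_{n_\varepsilon+t/\varepsilon}-\theta}{\varepsilon^{(2-2h)/(3-2h)}}\to u_*$$
*in probability, uniformly on bounded intervals. The constant $u_*$ is the unique point of $\mathcal C$ with*

$$\langle u_*-a,\;Ru_*+R_Ga-F(a)\rangle\le0\quad\text{for all }a\in D. \tag{5.1}$$

*It is nonzero if and only if $N(\cdot)$ is not identically zero. For $h>0$, this is equivalent to $P_1w$ not being the zero process.*

*(c) In Case IV, $(X_{n_\varepsilon}-\theta)/\varepsilon$ is bounded in probability as $\varepsilon\to0$.*

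**Remark.** The closest limit theorems concern noise of central limit type. Buche and Kushner [2] obtain reflected linear diffusions at boundary points. Davis, Drusvyatskiy and Jiang [3] prove asymptotic normality of averaged iterates for independent data along an active manifold, which in nonlinear programming requires strict complementarity. Zhang and Xie [8] find a bias of order $\sqrt\varepsilon$ for nondifferentiable mean fields. The force (2.7) does not appear in these results.

For long-range dependent noise, Chandak et al. [7] give finite-time error bounds. For cyclic data, the unconstrained algorithm has error $O(\varepsilon)$ [4], while the general bound with projection at every step is $O(\sqrt\varepsilon)$ [5]. Mishchenko, Khaled and Richtárik [6] retain the unconstrained order for reshuffled data by projecting once per pass. Theorem 3 gives the cost of projecting at every step.

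**Proof.** We first show that the algorithm forgets its initial state. Let $d_n$ now be the difference of two solutions of (1.1) with the same data. For small $\varepsilon$, firm nonexpansiveness gives

$$|d_{n+1}|^2+|d_{n+1}-(I-\varepsilon J_n)d_n|^2+\varepsilon\,d_n'J_nd_n\le|d_n|^2. \tag{5.2}$$

Fix $b$ such that $J_0+\dots+J_{b-1}\succeq2I$ has positive probability. On this event $|d_b|^2\le(1-\varepsilon)|d_0|^2$ for small $\varepsilon$. Indeed, otherwise the second term in (5.2) gives $|d_n-d_0|\le C\sqrt\varepsilon|d_0|$ for $n\le b$. The third term then gives $|d_0|^2-|d_b|^2\ge\varepsilon(2-C\sqrt\varepsilon)|d_0|^2$, a contradiction.

By stationarity we may relabel the time $n_\varepsilon$ as $0$. By the ergodic theorem there is an almost surely finite $n_0$, not depending on $\varepsilon$, such that $[-n,0]$ contains at least $cn$ disjoint segments of the above kind whenever $n\ge n_0$. Thus

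$$\sup_{m\ge0}|d_m|\le e^{-c\varepsilon n}|d_{-n}|,\qquad n\ge n_0. \tag{5.3}$$

Let $n_1=\lfloor1/\varepsilon\rfloor$, and let $X^{(i)}$ start from $0$ at time $-in_1$. The event $\{n_0\le n_1\}$ has probability tending to one. On it, for $i\ge1$,
$$\sup_{m\ge0}|X_m^{(i+1)}-X_m^{(i)}|\le e^{-ci}\,|X^{(i+1)}_{-in_1}| .$$
The right side has mean at most $Cse^{-ci}$ by Theorem 2. For $i=\lfloor n_\varepsilon/n_1\rfloor$, (5.3) and the compactness of $H$ give $\sup_{m\ge0}|X_m-X_m^{(i)}|=o(s)$ on the same event. Hence, for each fixed $i\ge1$,

$$\limsup_{\varepsilon\to0}E\Big[1_{\{n_0\le n_1\}}\sup_{m\ge0}|X_m-X_m^{(i)}|/s\Big]\le Ce^{-ci}. \tag{5.4}$$

By Theorem 2, $X^{(i)}_{\cdot/\varepsilon}/s\Rightarrow u^{(i)}$, the solution of (2.8) started from $0$ at time $-i$. Lemma 2 and the moment bound in Theorem 2 show that $u^{(i)}$ converges in mean, uniformly on bounded intervals, as $i\to\infty$ through real values. The limit is stationary because $\omega$ has stationary increments. It solves (2.8), by the limiting form of (4.2), and it is the only stationary solution by Lemma 2.

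Now (5.4) and [11, Theorem 4.2] show that $X_{\cdot/\varepsilon}/s$ converges to this solution. This proves (a).

When $\omega=0$, the stationary solution is a deterministic constant. In Case III the constant solutions of (2.8) are exactly the solutions of (5.1). This proves the convergence and uniqueness in (b).

The constant is zero exactly when $\langle a,\Phi(a)\rangle\le0$ for all $a\in D$. If $\Phi=-R_G$, this follows from dissipativity. Suppose instead that $N(a)\ne0$ for some $a$. We have $N(ta)=t^{2h}N(a)$: for $h>0$ this follows from $B(ta)=B(a)/t$ and self-similarity, and for $h=0$ it is trivial. Hence
$$\langle ta,\Phi(ta)\rangle=t^{2h-1}\operatorname{tr}\big(A(a)^{-1}N(a)\big)-t^2\langle a,R_Ga\rangle>0$$
for small $t>0$, and $u_*\ne0$.

For $h>0$, $N(a)=0$ means that $\nu=0$ almost surely. The stationary solution of $d\nu=-B(a)\nu\,dt+P_1dw$ then vanishes, and so does $P_1w$. The converse is clear.

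In Case IV the limit is zero, however slowly $s/\varepsilon$ tends to infinity. This is equivalent to (c). Q.E.D.

## 6. Explicit Barriers and Other Convex Sets.

**Bounded partial sums.** For $h=0$ the matrix $N$ is constant, and $F(a)=-\nabla\operatorname{tr}(NA(a)^{-1})$. Consider

$$\tfrac12\langle u,(R+R_G)u\rangle+\operatorname{tr}\big(NA(u)^{-1}\big), \tag{6.1}$$

extended from $D$ to $\mathcal C$ by lower semicontinuity. It is strongly convex because $\Phi$ is dissipative and $R>0$. Its minimizer satisfies (5.1) by monotonicity of the subdifferential, and so equals $u_*$. Thus, on the scale $\varepsilon^{2/3}$, the algorithm solves an inverse barrier problem.

The barrier is present under a simple condition. Suppose that $P_2\xi_n$ is small enough that $\lambda-P_2\xi_n=L^*\zeta_n$ with $\zeta_n\succ0$. Then $q^\circ=0$, and $N=0$ forces $P_1\chi_n$ to be constant. In this situation the error has exact order $\varepsilon^{2/3}$ unless $P_1\xi_n$ vanishes identically.

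**Wiener noise.** Let $h=1/2$, and let $w$ be a Wiener process with covariance $\Sigma t$. The covariance $C_\nu$ of $\nu$ solves
$$B(a)C_\nu+C_\nu B(a)=P_1\Sigma P_1 .$$
If $P_1\Sigma P_1=vP_1$, then in each block $M(\nu)$ is a Gaussian matrix with covariance $(v/4)A(a)\otimes\Lambda^{-1}$. Hence
$$F(a)=\frac v4\sum_i\operatorname{rank}(Z_{*,i})\,\nabla\log\det A_i(a),$$
where the sum runs over the blocks. The limit diffusion has a logarithmic barrier. Its strength depends on the ranks of the multipliers and not on their sizes.

**Other convex sets.** The exponent $2/3$ comes from the semidefinite geometry. The last theorem shows that the exponent $1/2$ in the bound of [5] cannot be raised for general convex sets.

**Theorem 4.** *For $\kappa>1$, let*
$$H=\{x\in R^3:\ x_1,x_3\ge0,\ |x_2|^\kappa\le x_1^{\kappa-1}x_3,\ |x|\le1\}.$$
*Let $Y_n=I$ and $\psi_n=(0,(-1)^n,-1)'$. Then $\theta=0$, and for every $X_0\in H$,*
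$$\lim_{n\to\infty}|X_n|\sim(\kappa-1)^{1/(\kappa+1)}(\varepsilon/2)^{\kappa/(\kappa+1)}\qquad(\varepsilon\to0).$$

**Proof.** The set $H$ is convex, and its point nearest to $(0,0,-1)'$ is $0$. Each step of (1.1) contracts distances by the factor $1-\varepsilon$. It therefore suffices to find an orbit of period two.

At the points $(a,\pm at,at^\kappa)$, an inward normal is $((\kappa-1)t^\kappa,\mp\kappa t^{\kappa-1},1)$. These points form an orbit, with $z_n$ equal to $\varepsilon\mu$ times that normal, when
$$a=\mu(\kappa-1)t^\kappa,\qquad\mu=1+at^\kappa,\qquad(2-\varepsilon)at=\varepsilon(1-\mu\kappa t^{\kappa-1}).$$
For small $t>0$ the equations give $\mu=(1-(\kappa-1)t^{2\kappa})^{-1}$. They then determine $a$ and $\varepsilon$ as continuous functions of $t$, with
$$a\sim(\kappa-1)t^\kappa,\qquad\varepsilon\sim2(\kappa-1)t^{\kappa+1}.$$
Every small $\varepsilon$ is attained, and eliminating $t$ gives the result. Q.E.D.

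**Remark.** For $\kappa=2$ this gives an independent check of Theorem 3. The constraint is $\begin{pmatrix}x_1&x_2\\x_2&x_3\end{pmatrix}\succeq0$, with $\Lambda=1$ and $N=1/4$. The function (6.1) is $u^2/2+1/(4u)$. Its minimizer is $2^{-2/3}$, as Theorem 4 requires.
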